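# Empirical Bayes Regression with No Degrees of Freedom for Error

Claude

*Autonomous unpublished manuscript*

We study prediction in a linear regression with $n$ observations, many regressors and unknown error variance, when the new regressor vector is drawn from the rows of the design. Srivastava and Kubokawa gave a condition under which an empirical Bayes predictor dominates least squares on $r$ principal components. Their theorem requires the centered design to have rank exactly $r\le n-2$, whereas a design with more regressors than observations typically has rank $n-1$. We remove the rank requirement by an explicit correction of their estimator. The corrected predictor dominates under the same condition, whatever the rank, for all spherically symmetric error densities with finite variance. Under normality the condition is also necessary.

For normal errors, rank $n-1$ and $3\le r\le n-2$, we give two further dominating estimators that need no condition on the singular values. One is admissible among estimators based on the centered response. The other attains, to first order, the largest average saving that any dominating estimator can have. This last result concerns centered normal priors with ordered variances on the retained components, when the Bayes saving is large compared with $\sqrt r$.

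*Key words and phrases:* Admissibility, empirical Bayes method, omitted regressors, prediction, principal component regression, ridge regression, spherical symmetry, unknown variance.

## 1 Introduction

Consider the model

$$y=\beta_0 1_n+X\beta+\sigma\xi, \tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix with centered columns, and $\beta_0$, $\beta$ and $\sigma>0$ are unknown. We call the errors *spherical* if $\xi$ has a spherically symmetric density with covariance matrix $I_n$, and *normal* if $\xi\sim\mathcal N_n(0,I_n)$.

Put $N=n-1$ and let $\rho\le N$ be the rank of $X$. Write the singular value decomposition as

$$X=\sum_{i=1}^{\rho}d_if_iv_i^t,\qquad d_1\ge\cdots\ge d_\rho>0,$$

and extend the $f_i$ to an orthonormal basis $f_1,\ldots,f_N$ of $1_n^\perp$. The vector $Y=(f_i^ty)_{i\le N}$ has mean $\mu$, where $\mu_i=d_iv_i^t\beta$ for $i\le\rho$ and $\mu_i=0$ otherwise. Throughout, an estimator of $\beta$ is a function of $Y$, that is, of the centered response.

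Fix a number $r\le\rho$ of components to retain. It may depend on $X$ but not on $y$. Unless stated otherwise, $r\le n-2$. Split $Y$ and $\mu$ after the $r$th coordinate, and set

$$Y=(Z,U),\qquad \mu=(\theta,\eta),\qquad S=\|U\|^2,\qquad \nu=N-r,\qquad \nu'=\nu+2.$$

Least squares on the retained components and minimum norm least squares are, respectively,

$$\hat\beta=\sum_{i=1}^r\frac{Z_i}{d_i}v_i,\qquad \tilde\beta=X^+y=\sum_{i=1}^{\rho}\frac{Y_i}{d_i}v_i. \tag{1.2}$$

The residual sum of squares of $\hat\beta$ is $S$.

Srivastava and Kubokawa (2005, Theorem 3.1), hereafter SK, showed that a family of empirical Bayes predictors dominates the one based on $\hat\beta$. They assumed normal errors, an inequality on the singular values, and $\rho=r$. The last assumption gives $\eta=0$, so that $S/\sigma^2$ is a central chi-square variable. When $p\ge n$, however, a design in general position has $\rho=n-1$, as does the design in their application. Every component of $Y$ may then carry signal, and $S/\nu$ can overestimate $\sigma^2$ by an arbitrary factor.

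The same kind of assumption underlies other exact domination results. The minimax ridge estimators of Strawderman (1978), Casella (1980) and Maruyama and Strawderman (2005) use a known variance or a residual with mean zero. So do the results for spherical errors of Cellier and Fourdrinier (1995) and the admissible minimax estimators of Maruyama and Strawderman (2023). Mittelhammer (1984) showed that the Stein rule loses its dominance when relevant regressors are omitted. In that setting Ohtani (1993) and Namba (2002) showed that the positive-part rule improves on the Stein rule, and compared it with least squares numerically.

For known variance, the inadmissibility of $\hat\beta$ when $r\ge3$ follows from Cohen (1966). The oracle inequalities of Golubev (2011), for unknown variance, and Bellec and Yang (2019), for known variance, have positive remainders and so do not give domination. Dhillon et al. (2013) and Kim et al. (2026) compare principal component regression with other spectral methods up to constant factors. We have not found an earlier estimator that dominates $\hat\beta$ when $\rho=n-1$ and $\sigma$ is unknown.

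We obtain one by moving the empirical Bayes estimator toward $\tilde\beta$ until it fits the data exactly as well as $\hat\beta$ does. The risk comparison then reduces to a comparison of degrees of freedom, whose sign does not depend on $\sigma$.

Section 2 defines the estimators. Section 3 states the domination theorem, followed by the results on admissibility and on the largest possible saving. Section 4 applies them to the design studied by SK, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Empirical Bayes Estimators and Residual Matching

For a function $g=g(Z,S)$ with values in $\mathbb R^r$, let

$$\hat\beta_g=\sum_{i=1}^r\frac{Z_i-g_i}{d_i}v_i .$$

Its residual sum of squares is $S+\|g\|^2$. We define its *matched version* by

$$\hat\beta_g^M=\kappa\hat\beta_g+(1-\kappa)\tilde\beta,\qquad \kappa=\left(\frac{S}{S+\|g\|^2}\right)^{1/2}. \tag{2.1}$$

If $\rho=n-1$, then $\tilde\beta$ interpolates the data, so the residual sum of squares of $\hat\beta_g^M$ is exactly $S$.

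Prescribing the length of a residual is familiar from the discrepancy principle of Morozov (1966). Lowering the degrees of freedom at a fixed residual length has a linear precedent in Cohen's (1966) improvement of asymmetric linear estimators. We apply (2.1) to three choices of $g$.

### 2.1 Matched empirical Bayes estimator (MEB)

Let $0\le m<r$, $c\ge0$ and $a>0$. Let $\hat\lambda$ be the positive root of

$$\sum_{i=m+1}^r\frac{Z_i^2}{1+\lambda d_i^c}=\frac{aS}{\nu'} \tag{2.2}$$

if there is one, and zero otherwise. Put

$$g_i=0\quad(i\le m),\qquad g_i=s_iZ_i,\quad s_i=\frac1{1+\hat\lambda d_i^c}\quad(m<i\le r). \tag{2.3}$$

On the null set $S=0$ we take $g=0$. Then $\hat\beta_g$ is the estimator of SK. We denote it by $\hat\beta^{SK}$, and its matched version by $\hat\beta^{MEB}$. Their five named cases are as follows.

| Name | $c$ | $a$ |
|---|---|---|
| JS | $0$ | $r-m-2$ |
| RP (RR if $m=0$) | $2$ | $r-m-2$ |
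| RPM (RRM if $m=0$) | $2$ | $2\sum_{i=m+1}^r d_r^2/d_i^2-4$ |

### 2.2 Matched generalized Bayes estimator (MGB)

For $r\ge3$, let

$$g=\frac{\alpha_0S}{\|Z\|^2+(1+\alpha_0)S}\,Z,\qquad \alpha_0=\frac{r-2}{\nu'}. \tag{2.4}$$

The rule $Z-g$ is one of the generalized Bayes estimators of Maruyama and Strawderman (2005). We denote the matched version by $\hat\beta^{MGB}$.

### 2.3 Matched blockwise estimator (MBL)

For $r\ge3$, divide $\{1,\ldots,r\}$ into $J=\lfloor\sqrt{r/3}\rfloor$ consecutive blocks whose sizes $k_j$ differ by at most one. Each $k_j$ is at least 3. Writing $Z_{(j)}$ for the $j$th block of $Z$, let

$$g_{(j)}=\frac{(k_j-2)S}{\nu'\|Z_{(j)}\|^2}\,Z_{(j)}. \tag{2.5}$$

We denote the matched version by $\hat\beta^{MBL}$. Using blockwise James–Stein rules to imitate monotone shrinkage is a standard device; see Cavalier and Tsybakov (2001).

## 3 The matched predictors and their risk properties

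As in Copas (1983) and SK, let $x$ be drawn from the empirical distribution of the rows of $X$. Let $y_0=\beta_0+x^t\beta+\varepsilon_0$, where $\varepsilon_0$ has mean zero and variance $\sigma^2$, and $x$, $\varepsilon_0$ and $y$ are independent. For any estimator $\delta$,

$$E(\bar y+x^t\delta-y_0)^2=n^{-1}E\|X(\delta-\beta)\|^2+(1+n^{-1})\sigma^2. \tag{3.1}$$

We therefore use the risk $E\|X(\delta-\beta)\|^2$, which equals $r\sigma^2+\|\eta\|^2$ for $\hat\beta$. The *saving* of $\delta$ is

$$\Delta(\delta)=\sigma^{-2}\left\{E\|X(\hat\beta-\beta)\|^2-E\|X(\delta-\beta)\|^2\right\}. \tag{3.2}$$

We say that $\delta$ dominates $\hat\beta$ if $\Delta(\delta)\ge0$ for all $(\beta,\sigma)$, with strict inequality somewhere. The condition of SK is

$$\sum_{i=m+1}^r(d_r/d_i)^c-2\ge a/2. \tag{3.3}$$

**Theorem 3.1.** *Let $0\le m<r\le\min(\rho,n-2)$, $c\ge0$ and $a>0$.*

(1) *For every rank $\rho$, including $\rho=n-1$, condition (3.3) implies that $\hat\beta^{MEB}$ dominates $\hat\beta$ under every spherical error law. If (3.3) fails, it does not dominate $\hat\beta$ under normal errors.*

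(2) *If $\rho=r$, both assertions in* (1) *also hold for $\hat\beta^{SK}$.*

(3) *If $\rho>r$, then $\inf_{\beta,\sigma}\Delta(\hat\beta^{SK})=-\infty$ under every spherical error law.*

The theorem of SK is the sufficiency assertion in (2) for normal errors. Part (3), which parallels Mittelhammer's finding, shows that their rank assumption cannot be dropped for their estimator. Part (1) shows that matching removes it with no reduction in the range of $a$.

**Corollary 3.1.** *Let $r\le\min(\rho,n-2)$ and $r-m\ge3$.*

(1) *The matched versions of JS, RPM and RRM dominate $\hat\beta$ under every spherical error law, provided their value of $a$ is positive.*

(2) *Under normal errors, the matched versions of RP and RR dominate $\hat\beta$ if and only if $\sum_{i=m+1}^r d_r^2/d_i^2\ge(r-m+2)/2$. The unmatched versions do so if and only if this inequality holds and $\rho=r$.*

The next theorem removes the condition on the singular values. It also shows that the residual length imposed by (2.1) is the largest one compatible with domination.

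**Theorem 3.2.**

(1) *If $3\le r\le\min(\rho,n-2)$, then $\hat\beta^{MGB}$ and $\hat\beta^{MBL}$ have strictly positive saving at every $(\beta,\sigma)$, under every spherical error law.*

*Now suppose that the errors are normal and $\rho=n-1$.*

(2) *Let $1\le r\le n-1$, with $S=0$ if $r=n-1$. If $\Delta(\delta)\ge0$ for all $(\beta,\sigma)$, then*

$$\|y-\bar y1_n-X\delta\|^2\le S\quad\text{almost everywhere.} \tag{3.4}$$

*In particular, no estimator with values in the span of $v_1,\ldots,v_r$ dominates $\hat\beta$.*

(3) *If $3\le r\le n-2$, then $\hat\beta^{MGB}$ is admissible.*

(4) *For $1\le r\le n-1$, the estimator $\hat\beta$ is inadmissible if and only if $3\le r\le n-2$.*

Finally we determine how much can be saved. For fixed $\sigma$, let $\pi$ be a prior under which $\eta=0$ and the $\theta_i$ are independent with

$$\theta_i\sim\mathcal N(0,\sigma^2\tau_i),\qquad \tau_1\ge\cdots\ge\tau_r\ge0. \tag{3.5}$$

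The centered priors of SK have $\tau_i=\lambda d_i^c$. Under normal errors the Bayes estimator, which knows the $\tau_i$, has average saving

$$t_\pi=\sum_{i=1}^r(1+\tau_i)^{-1}.$$

For a fixed parameter value, the corresponding benchmark is

$$t(\beta,\sigma)=\max_{0\le u_1\le\cdots\le u_r\le1}\ \sum_{i=1}^r\left\{2u_i-u_i^2(1+\theta_i^2/\sigma^2)\right\}>0.$$

This is the best saving among the monotone linear rules $g_i=u_iZ_i$. These include (2.3) with any $m$, $c$ and fixed $\lambda$. Define

$$\Gamma_\nu(t)=2E\left[\sqrt{V(V+t)}-V\right],\qquad V\sim\chi^2_\nu .$$

**Theorem 3.3.** *Let the errors be normal and $3\le r\le\min(\rho,n-2)$. Let $\pi$ be any prior of the form (3.5).*

(1) *If $\rho=n-1$, every estimator $\delta$ that dominates $\hat\beta$ satisfies $E_\pi\Delta(\delta)\le\Gamma_\nu(t_\pi)$.*

(2) *For every rank,*

$$E_\pi\Delta(\hat\beta^{MBL})\ge\left(1-\frac{6\sqrt r}{t_\pi}\right)\Gamma_\nu(t_\pi)-4. \tag{3.6}$$

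*The same lower bound, with $t(\beta,\sigma)$ in place of $t_\pi$, holds for $\Delta(\hat\beta^{MBL})$ at every $(\beta,\sigma)$, whatever the value of $\eta$.*

The function $V\mapsto\sqrt{V(V+t)}-V$ is increasing and concave and vanishes at zero. Hence $\Gamma_\nu(t)\ge\Gamma_1(t)\to\infty$ as $t\to\infty$. It follows that the ratio of the two bounds tends to one as $t_\pi/\sqrt r\to\infty$, uniformly in the design, the prior and $\nu\ge1$.

The same properties, with Jensen's inequality and $E(1-V/\nu)_+\le(2\nu)^{-1/2}$, give

$$1-\frac1{\sqrt{2\nu}}\ \le\ \frac{\Gamma_\nu(t)}{2t/(1+\sqrt{1+t/\nu})}\ \le\ 1. \tag{3.7}$$

Thus, when $\rho=n-1$ and both $\nu$ and $t_\pi/\sqrt r$ are large, the largest fraction of the Bayes saving compatible with domination is asymptotically $2/(1+\sqrt{1+t_\pi/\nu})$.

## 4 An Empirical Design

SK report the singular values of the scaled biscuit dough design, for which $n=40$, $p=700$ and $\rho=39$. The numbers below are computed from those rounded values. Take their choice $(r,m)=(17,5)$, so that $\nu=22$.

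By Theorem 3.1(3), none of the five estimators in Section 2.1 dominates $\hat\beta$ on this design. We find $\sum_{i=6}^{17}d_{17}^2/d_i^2\approx3.98$. For $c=2$, the matched estimator therefore dominates for $a$ up to about $3.96$. This covers RPM and excludes RP, for which $a=10$.

The correction is modest. Equation (2.2) gives $\|g\|^2\le aS/\nu'$, so in every sample $\kappa>0.92$ for RPM and $\kappa>0.84$ for JS.

SK also proposed a "crude" ridge estimator using all components, their (2.15), and left its risk properties open. With centered response and $r\ge4$, it equals zero on the nonempty open set $0<\|Z\|^2<(r-3)S/\nu'$. There it violates (3.4). So under normal errors it does not dominate $\hat\beta$ on any design of rank $n-1$.

## 5 Concluding Remarks

Uniform improvement on principal component regression does not require a valid variance estimate. Three retained components and one discarded component suffice.

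All comparisons use the prediction error (3.1) and a value of $r$ chosen without the response. The matched estimators give some weight to directions with small singular values, and we make no claim about coefficient error or about other distributions of $x$. The optimality in Theorem 3.3 concerns priors on the retained components, and its remainder is not claimed to be sharp. Admissibility and first-order optimality are proved for two different estimators.

## 6 Appendix

We first recall the spherical form of Stein's (1981) identity; see Brandwein and Strawderman (2012). The vector $\zeta=(Y-\mu)/\sigma$ has a density $q(\|\zeta\|)$ on $\mathbb R^N$. Put $q^*(u)=\int_u^\infty wq(w)\,dw$. The integral of $q^*(\|\zeta\|)$ is $E\|\zeta\|^2/N=1$. Let $E^*$ denote expectation when $\zeta$ has this density. For normal errors, $E^*=E$.

If $h\in W^{1,1}_{\rm loc}(\mathbb R^N;\mathbb R^N)$ has at most linear growth and $\operatorname{div}h$ is bounded below, then

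$$E[(Y-\mu)^th(Y)]=\sigma^2E^*[\operatorname{div}h(Y)]. \tag{6.1}$$

To see this, apply the divergence theorem on $\{\|\zeta\|<w\}$ for almost every $w$, multiply by $wq(w)$, and integrate over $w$.

The following lemma gives all the lower bounds for the matched estimators. Put

$$F=\frac{\|g\|^2}{S},\qquad D=\operatorname{div}_Zg,\qquad K=-\tfrac12(Z-g)^t\nabla_ZF,\qquad T=2D-\nu'F,$$

and let $b=(g,U)$, $R=\kappa b$ and $R_0=(0,U)$. Let $W=(Y_{\rho+1},\ldots,Y_N)$, which is empty if $\rho=N$.

**Lemma 6.1.** *Let $g$ be positively homogeneous of degree one in $Y$ and smooth outside a closed null set. Suppose that $R\in W^{1,1}_{\rm loc}$. Then, almost everywhere,*

$$\operatorname{div}R=\kappa(\nu+D)-\kappa^3K. \tag{6.2}$$

*If this is bounded below, then under spherical errors*

$$\Delta(\hat\beta_g^M)=2E^*[\operatorname{div}R-\nu]+\sigma^{-2}E[(1-\kappa)^2\|W\|^2]. \tag{6.3}$$

*If $K\le F$ and $T\ge0$ almost everywhere, then*

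$$\Delta(\hat\beta_g^M)\ge2E^*\left[\sqrt{\nu'(\nu'+T)}-\nu'\right]. \tag{6.4}$$

**Proof.** Homogeneity gives $Y^t\nabla F=0$. Since $Y-b=(Z-g,0)$, we get $b^t\nabla F=2K$. Now (6.2) follows from $\kappa=(1+F)^{-1/2}$ and $\operatorname{div}b=D+\nu$.

The coordinates of $X\hat\beta_g^M$ are those of $Y-R=(Z-\kappa g,(1-\kappa)U)$, with the last $N-\rho$ replaced by zero. Its loss is therefore

$$\|Y-R-\mu\|^2-(1-\kappa)^2\|W\|^2.$$

The loss of $\hat\beta$ is $\|Y-R_0-\mu\|^2$. Because $\|R\|=\|R_0\|$,

$$\|Y-R_0-\mu\|^2-\|Y-R-\mu\|^2=2(Y-\mu)^t(R-R_0).$$

Applying (6.1) gives (6.3).

If $K\le F$, then $\kappa^3K\le\kappa-\kappa^3$, and so

$$\operatorname{div}R\ge\kappa(\nu'+D)-(3\kappa-\kappa^3)\ge\kappa(\nu'+D)-2.$$

The arithmetic–geometric mean inequality gives

$$2(\nu'+D)=(\nu'+T)+\nu'(1+F)\ge2\kappa^{-1}\sqrt{\nu'(\nu'+T)}.$$

Hence $\operatorname{div}R-\nu\ge\sqrt{\nu'(\nu'+T)}-\nu'\ge0$, and (6.4) follows. ∎

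To check the regularity of $R$ we use $R=\|U\|\,b/\|b\|$, which gives

$$\|\nabla R\|\le1+\|U\|\,\|\nabla b\|/\|b\|. \tag{6.5}$$

In particular, if $g$ is Lipschitz, then so is $R$, extended by zero on $\{U=0\}$.

**Proof of Theorem 3.1.** In this proof sums run over $m<i\le r$. Put

$$\alpha=a/\nu',\qquad \Lambda=\sum(d_r/d_i)^c,\qquad H=\sum s_i(1-s_i)Z_i^2.$$

For $S>0$ we have $\sum s_iZ_i^2\le\alpha S$, with equality when $\hat\lambda>0$. Also,

$$(d_r/d_i)^cs_r\le s_i\le s_r\le1,\qquad F\le\alpha s_r. \tag{6.6}$$

*Derivatives.* On $\{\hat\lambda>0\}$, implicit differentiation of (2.2), as in SK, gives

$$H\,d\log\hat\lambda=2\sum s_iZ_i\,dZ_i-2\alpha U^tdU,\qquad dg_i=s_i\,dZ_i-s_i(1-s_i)Z_i\,d\log\hat\lambda. \tag{6.7}$$

The ratios of the numbers $s_i(1-s_i)$ are bounded uniformly in $\hat\lambda$, and $\sum Z_i^2>\alpha S$ on this set. Thus $\nabla g$ is bounded there. On $\{\hat\lambda=0,\ S>0\}$, $g$ is linear. Moreover $g$ is continuous, including at $U=0$ because $\|g\|^2\le\alpha S$. Hence $g$ and $R$ are Lipschitz. The last bound also shows that $FU$ is Lipschitz.

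Define

$$\bar s=H^{-1}\sum s_i^2(1-s_i)Z_i^2\quad\text{if }\hat\lambda>0,\qquad \bar s=0\quad\text{if }\hat\lambda=0.$$

Then $0\le\bar s\le s_r$, and almost everywhere

$$D=\sum s_i-2\bar s,\qquad K=S^{-1}\sum(1-s_i)g_i^2,\qquad U^t\nabla_UF=4\alpha\bar s-2F. \tag{6.8}$$

On $\{\hat\lambda=0\}$ these formulas are immediate. On $\{\hat\lambda>0\}$, the first and third follow directly from (6.7). For the second, take $dZ_i=(1-s_i)Z_i$ and $dU=0$. Then $d\log\hat\lambda=2$, and $dg_i=-(1-s_i)g_i$.

*Sufficiency in* (1). By (6.6) and (6.8),

$$0\le K\le F,\qquad T\ge(2\Lambda-4-a)s_r.$$

Under (3.3), Lemma 6.1 therefore gives $\Delta(\hat\beta^{MEB})\ge0$. On the open cone $\sum Z_i^2<\alpha S$ we have $T\ge2(r-m)-a\ge4$. This cone has positive $E^*$-probability at $\beta=0$, so the saving is positive there.

*Sufficiency in* (2). If $\rho=r$, then $\eta=0$, so

$$\sigma^2\Delta(\hat\beta^{SK})=E[2(Z-\theta)^tg-\|g\|^2]=E[(Y-\mu)^th],\qquad h=(2g,-FU).$$

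By (6.8),

$$\operatorname{div}h=2D-(\nu-2)F-4\alpha\bar s=T+4(F-\alpha\bar s). \tag{6.9}$$

If $\hat\lambda>0$, the weights $p_i=s_iZ_i^2/(\alpha S)$ sum to one. Since $\sum p_is_i^2\ge(\sum p_is_i)^2$,

$$\bar s=\frac{\sum p_is_i(1-s_i)}{\sum p_i(1-s_i)}\le\sum p_is_i=\frac F\alpha.$$

The bound $\bar s\le F/\alpha$ is trivial if $\hat\lambda=0$. Thus $\operatorname{div}h\ge T$, and (6.1) gives domination as before.

*Necessity in* (1) *and* (2). Take normal errors and $\sigma=1$. Let $\mu_r=\ell$, with all other means zero. Fix the noise $\zeta$, with $S>0$, and let $\ell\to\infty$. From $s_rZ_r^2\le\alpha S$ we get $s_r\to0$ and $\hat\lambda\to\infty$. Consequently

$$\ell^2s_r\to\alpha S,\qquad \frac{s_i}{s_r}\to\Big(\frac{d_r}{d_i}\Big)^c,\qquad \frac{\bar s}{s_r}\to1,\qquad \frac F{s_r}\to\alpha,\qquad \frac KF\to1.$$

By (6.2) and (6.9), both $2(\operatorname{div}R-\nu)/s_r$ and $(\operatorname{div}h)/s_r$ tend to $2\Lambda-4-a$. Both ratios are bounded by a constant, by (6.6), (6.8) and $0\le1-\kappa\le F/2$. Furthermore,

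$$\ell^2s_r\le2\alpha S+2\zeta_r^2,\qquad (1-\kappa)^2\|W\|^2\le\alpha^2s_r^2S.$$

Dominated convergence now gives, for either estimator,

$$\ell^2\Delta\to\alpha\nu(2\Lambda-4-a).$$

This limit is negative when (3.3) fails.

*Part* (3). Since $\rho>r$, we can fix $\beta$ with $\theta_r\ne0$ and $\eta\ne0$. Regard $g$ as a Lipschitz function of $Y$. As $\sigma\to0$,

$$\sigma^2\Delta(\hat\beta^{SK})=E[2(Z-\theta)^tg-\|g\|^2]\to-\|g(\mu)\|^2<0.$$

Hence $\Delta(\hat\beta^{SK})\to-\infty$. ∎

**Proof of Theorem 3.2.** (1) The function (2.4) is homogeneous of degree one and smooth away from the origin, so it is Lipschitz. Write it as $g=sZ$, and put $\omega=\|Z\|^2/\{\|Z\|^2+(1+\alpha_0)S\}$. Both $s$ and $\omega$ lie in $[0,1]$. Differentiation gives

$$D=(r-2\omega)s,\qquad F=\alpha_0\omega s,\qquad K=(1-s)(2\omega-1)F.$$

Thus $K\le F$ and $T\ge(r-2)s>0$ almost everywhere, and (6.4) applies.

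For (2.5), both $g$ and $R$ are smooth outside $\bigcup_j\{Z_{(j)}=0\}$. Almost every line parallel to a coordinate axis misses this set. For a constant $C$ we have $\|\nabla g_{(j)}\|\le C\|g_{(j)}\|(\|Z_{(j)}\|^{-1}+\|U\|^{-1})$. By (6.5), $\|\nabla R\|$ is at most a constant multiple of $1+\sum_j\|U\|/\|Z_{(j)}\|$, which is locally integrable. Therefore $R\in W^{1,1}_{\rm loc}$.

Write $g_{(j)}=s_{(j)}Z_{(j)}$, where $s_{(j)}\ge0$. Then

$$D=\nu'F,\qquad K=S^{-1}\sum_j(1-s_{(j)})\|g_{(j)}\|^2\le F,\qquad T=\nu'F.$$

Hence (6.4) yields

$$\Delta(\hat\beta^{MBL})\ge2E^*\left[\sqrt{\nu'^2+SB}-\nu'\right]>0,\qquad B=\sum_{j=1}^J\frac{(k_j-2)^2}{\|Z_{(j)}\|^2}. \tag{6.10}$$

(2) Now $\mu$ ranges over all of $\mathbb R^N$. Let $\hat\mu(Y)$ be the coordinate vector of $X\delta$, and let $\varphi_\sigma$ be the $\mathcal N_N(0,\sigma^2I)$ density. Integrating the risk inequality over $\mu$ in a bounded open ball $O$ gives

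$$\int_O\int_O\|\hat\mu(Y)-\mu\|^2\varphi_\sigma(Y-\mu)\,d\mu\,dY\le\int_O(\|\eta\|^2+r\sigma^2)\,d\mu.$$

For each $Y\in O$, the inner integral tends to $\|\hat\mu(Y)-Y\|^2$ as $\sigma\to0$. Fatou's lemma gives

$$\int_O\|\hat\mu(Y)-Y\|^2dY\le\int_O\|U\|^2dY.$$

Since $O$ is arbitrary, Lebesgue's differentiation theorem proves (3.4). An estimator in the span of $v_1,\ldots,v_r$ has residual sum of squares $S+\|X(\delta-\hat\beta)\|^2$. It can therefore satisfy (3.4) only if it equals $\hat\beta$ almost everywhere.

(3) We use Theorem 1.1 and Remark 1.3 of Maruyama and Strawderman (2023). Let $Z\sim\mathcal N_r(\theta,\sigma^2I)$ and $S\sim\sigma^2\chi_\nu^2$ be independent, with $r\ge3$ and $(\theta,\sigma)$ unknown. Their result is that $Z-g$, with $g$ as in (2.4), is admissible among all estimators of $\theta$ under squared error divided by $\sigma^2$.

Suppose that the risk of $\delta$ nowhere exceeds that of $\hat\beta^{MGB}$, and put $R_\delta=Y-\hat\mu(Y)$. By (1) and (2), $\|R_\delta\|\le\|R\|$ almost everywhere. Write $e=R_\delta-R=(e_1,e_2)$, with $e_1\in\mathbb R^r$. Then $R^te\le0$, and so

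$$(R-b)^te=(1-\kappa^{-1})R^te\ge0.$$

When $\eta=0$ we have $Y-b-\mu=(Z-g-\theta,0)$. Therefore

$$\begin{aligned}\|Y-R_\delta-\mu\|^2-\|Y-R-\mu\|^2&\ge\|e\|^2-2(Y-b-\mu)^te\\&=\|e_2\|^2+\|Z-g-e_1-\theta\|^2-\|Z-g-\theta\|^2.\end{aligned} \tag{6.11}$$

All terms are integrable, since $\|e\|\le2\|U\|$. The left side has nonpositive expectation. Thus $Z-g-e_1$ is at least as good as $Z-g$ throughout the submodel $\eta=0$.

If $e_1\ne0$ on a set of positive measure, strict convexity makes $Z-g-e_1/2$ strictly better than $Z-g$. Its conditional expectation given $(Z,S)$, which is sufficient in the submodel, is then also strictly better. This contradicts the cited theorem. So $e_1=0$ almost everywhere, and (6.11) then forces $e_2=0$ almost everywhere. Hence $\delta$ has the same risk as $\hat\beta^{MGB}$.

(4) Part (1) covers $3\le r\le n-2$, and part (2) gives admissibility for $r=n-1$. For known $\sigma$, a linear estimator of a normal mean is admissible if its matrix is symmetric with eigenvalues in $[0,1]$, at most two of which equal one (Cohen, 1966). So for $r\le2$, $\hat\beta$ is admissible at each fixed $\sigma$, and hence when $\sigma$ is unknown. ∎

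**Proof of Theorem 3.3.** By rescaling we may take $\sigma=1$.

(1) Put $u_i=(1+\tau_i)^{-1}$. The posterior mean of $Y-\mu$ is $b_\pi=((u_iZ_i)_{i\le r},U)$. Let $Q=\sum u_i^2Z_i^2$, so that $\|b_\pi\|^2=S+Q$. By (3.4), the residual $R_\delta$ of $\delta$ has length at most $\sqrt S$. Taking expectations under the marginal law of $Y$,

$$\begin{aligned}E_\pi\Delta(\delta)&=E\left[\|R_0-b_\pi\|^2-\|R_\delta-b_\pi\|^2\right]\\&\le E\left[Q-(\sqrt{S+Q}-\sqrt S)^2\right]=2E\left[\sqrt{S(S+Q)}-S\right].\end{aligned}$$

Here $S\sim\chi_\nu^2$ is independent of $Q$, and $EQ=t_\pi$. Jensen's inequality in $Q$ proves (1).

(2) Define

$$\Phi(t)=2E\left[\sqrt{\nu'^2+Vt}-\nu'\right],\qquad V\sim\chi_\nu^2.$$

For any $\eta$, the variable $S$ is independent of $Z$ and stochastically at least as large as $V$. So (6.10) gives $\Delta(\hat\beta^{MBL})\ge E\Phi(B)$. Since $\Phi$ is increasing and concave with $\Phi(0)=0$, for every $t>0$,

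$$E\Phi(B)\ge\Phi(t)\left\{1-t^{-1}E(t-B)_+\right\}. \tag{6.12}$$

We claim that $E(t-B)_+\le6\sqrt r$ in both cases of the theorem. For any constants $w_j$, completing the square gives

$$B\ge L:=\sum_j\left\{2(k_j-2)w_j-w_j^2\|Z_{(j)}\|^2\right\}.$$

We shall choose the $w_j$ so that

$$EL\ge t-r/J-4J,\qquad \operatorname{Var}L\le2r. \tag{6.13}$$

We use the following observation. If each term of a nondecreasing sequence in $[0,1]$ is replaced by the smallest term in its block, the sum decreases by at most $\max_jk_j-1\le r/J$.

*Under the prior.* Let $t=t_\pi$, and let $w_j$ be the smallest $u_i=(1+\tau_i)^{-1}$ in block $j$. Marginally the $Z_i$ are independent $\mathcal N(0,1/u_i)$, and $w_j^2/u_i\le w_j\le1$ within block $j$. Hence

$$EL\ge\sum_jk_jw_j-4J\ge t-r/J-4J.$$

Each coordinate contributes $2w_j^4/u_i^2\le2$ to the variance, so (6.13) holds.

*At a fixed parameter.* Let $t=t(\beta,1)$, and let $(u_i)$ attain the maximum that defines it. Replace each $u_i$ by its block minimum. This lowers $\sum(2u_i-u_i^2)$ by at most $r/J$ and does not increase $\sum u_i^2\theta_i^2$. The best blockwise constant sequence is $w_j=k_j/(k_j+\|\theta_{(j)}\|^2)$, so its saving is at least $t-r/J$. For this choice, $EL$ equals that saving minus $4\sum w_j$, and

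$$\operatorname{Var}L=\sum_jw_j^4(2k_j+4\|\theta_{(j)}\|^2)=\sum_jk_j(4w_j^3-2w_j^4)\le2r.$$

Again (6.13) holds.

In either case,

$$E(t-B)_+\le(t-EL)_++\tfrac12\sqrt{\operatorname{Var}L}\le\frac rJ+4J+\sqrt{r/2}\le6\sqrt r.$$

The last step uses $J/\sqrt r\in[1/(2\sqrt3),1/\sqrt3]$, on which $x^{-1}+4x<5$. This proves the claim.

It remains to compare $\Phi$ with $\Gamma_\nu$. For fixed $V$, the function $x\mapsto\sqrt{x^2+Vt}-x$ is convex. Its derivative at $x=V$ is $\phi(V)-1$, where $\phi(V)=\sqrt{V/(V+t)}$. Thus

$$\Gamma_\nu(t)-\Phi(t)\le2E[(\nu+2-V)(1-\phi(V))].$$

Apply the chi-square identity $E[(V-\nu)\psi(V)]=2E[V\psi'(V)]$ (Efron and Morris, 1976) with $\psi=1-\phi$. Since $2V\phi'=\phi-\phi^3$, the right side equals $2E[2-\phi-\phi^3]$, which is at most 4. Now (6.12) gives

$$E\Phi(B)\ge\left(1-\frac{6\sqrt r}t\right)_+\{\Gamma_\nu(t)-4\}\ge\left(1-\frac{6\sqrt r}t\right)\Gamma_\nu(t)-4,$$

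which proves both lower bounds. ∎

## REFERENCES

Bellec, P.C., and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Brandwein, A.C., and Strawderman, W.E. (2012). Stein estimation for spherically symmetric distributions: Recent developments. *Statist. Sci.*, **27**, 11–23.

Casella, G. (1980). Minimax ridge regression estimation. *Ann. Statist.*, **8**, 1036–1056.

Cavalier, L., and Tsybakov, A.B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*, **10**, 247–282.

Cellier, D., and Fourdrinier, D. (1995). Shrinkage estimators under spherical symmetry for the general linear model. *J. Multivariate Anal.*, **52**, 338–351.

Cohen, A. (1966). All admissible linear estimates of the mean vector. *Ann. Math. Statist.*, **37**, 458–463.

Copas, J.B. (1983). Regression, prediction and shrinkage. *J. Roy. Statist. Soc. B*, **45**, 311–354.

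Dhillon, P.S., Foster, D.P., Kakade, S.M., and Ungar, L.H. (2013). A risk comparison of ordinary least squares vs ridge regression. *J. Mach. Learn. Res.*, **14**, 1505–1511.

Efron, B., and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.*, **4**, 11–21.

Golubev, Y. (2011). Adaptive spectral regularizations of high dimensional linear models. arXiv:1112.5890.

Kim, J., Fu, H., Bartlett, P., Lee, J.D., and Wu, J. (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Maruyama, Y., and Strawderman, W.E. (2005). A new class of generalized Bayes minimax ridge regression estimators. *Ann. Statist.*, **33**, 1753–1770.

Maruyama, Y., and Strawderman, W.E. (2023). On admissible estimation of a mean vector when the scale is unknown. *Bernoulli*, **29**, 153–180. Results are numbered as in arXiv:2102.12079.

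Mittelhammer, R.C. (1984). Restricted least squares, pre-test, OLS and Stein rule estimators: Risk comparisons under model misspecification. *J. Econometrics*, **25**, 151–164.

Morozov, V.A. (1966). On the solution of functional equations by the method of regularization. *Soviet Math. Dokl.*, **7**, 414–417.

Namba, A. (2002). PMSE performance of the biased estimators in a linear regression model when relevant regressors are omitted. *Econometric Theory*, **18**, 1086–1098.

Ohtani, K. (1993). A comparison of the Stein-rule and positive-part Stein-rule estimators in a misspecified linear regression model. *Econometric Theory*, **9**, 668–679.

Srivastava, M.S., and Kubokawa, T. (2005). Empirical Bayes regression analysis with many regressors but fewer observations. Technical Report 0410, Department of Statistics, University of Toronto, version of December 20, 2005.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

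Strawderman, W.E. (1978). Minimax adaptive generalized ridge regression estimators. *J. Amer. Statist. Assoc.*, **73**, 623–627.
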